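\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sect}{\mathcal{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\sdp}{F_{\mathrm{sdp}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Conditional Infimum over Orthogonal Matrices:\\
Asymptotically Sharp Thresholds\\ for Exact Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

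\begin{document}
\maketitle

\begin{abstract}
Under a sign condition on its coefficients, a linear-quadratic function has a convex conditional infimum given the squares of its variables. We determine how much of this survives when the variables are multiples of $k\times k$ orthogonal matrices. We keep scalar, nonpositive couplings between the variables, and replace the sign condition on the linear terms by a bound~$r$ on an angle. We seek the largest~$r$ for which the semidefinite relaxation is exact, whatever the number of variables and the weights. When the linear terms have numerical ranges in a sector of half-angle~$r$, this threshold is equivalent to $\pi/(2\log_2k)$ as $k\to\infty$. When they are nonnegative combinations of rotations of angle at most~$r$, as in the denoising of rotation-valued signals, it is equivalent to $\pi/(2\log_2\log_2k)$. In the second case, every $r<\pi/2$ works for $k\leq3$. In neither case does a positive angle work in all dimensions.
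\end{abstract}

\section{Introduction}

Some nonconvex problems are convex problems in disguise, and the most useful criteria for recognizing them do not depend on the size of the data. Chancelier and De~Lara \cite{CDL21,CDL26} obtain such a criterion by means of the conditional infimum, that is, by minimizing over the fibers of a mapping. Let $w^\top Aw-2b^\top w$ be a function on~$\RR^d$ such that, after changing the signs of some variables, $A_{ij}\leq0$ for $i\neq j$ and $b\geq0$. Then its infimum given $(w_1^2,\ldots,w_d^2)=x$ is convex in~$x$ \cite[Proposition~8]{CDL21}. The same signs make the semidefinite relaxation exact \cite{Zhang,KK}. Neither~$d$, nor the graph of~$A$, nor the magnitudes of the coefficients play any role.

Here we replace the constraint $w_i^2=x_i$ by $W_iW_i^\top=x_iI$, where $W_i$ is a $k\times k$ matrix. The basic example is the denoising of a rotation-valued signal $(R_i)$ on a graph,
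\begin{equation}\label{eq:denoise}
\min_{O\in\OO(k)^d}\ \sum_{i<j}c_{ij}\|O_i-O_j\|_F^2+\sum_ib_i\|O_i-R_i\|_F^2,
\qquad c_{ij}\geq0,\ b_i\geq0 .
\end{equation}
The counterpart of the sign condition is that all the~$R_i$ lie within an angle~$r$ of a common rotation. The conclusion of~\cite{CDL21} proposes the biconjugate of a conditional infimum as a convex lower bound. We ask for which~$r$ this bound, and with it the semidefinite relaxation, is exact for all graphs and all weights.

Related convex relaxations, for signals with values in circles, spheres and $\mathrm{SO}(3)$, are observed to be tight in the experiments of \cite{Condat,BBS}. Proofs of exactness come mostly from the literature on synchronization, which also allows noise in the couplings. They concern particular graphs, such as complete graphs \cite{Bandeira,Ling} and cycles \cite{Boumal}, or they bound the noise in terms of a spectral gap \cite{Eriksson,MB}. We know of no earlier guarantee over~$\OO(k)$, for general~$k$, that is uniform in the graph and the weights.

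We prove that, for scalar nonpositive couplings, the threshold angle is
\[
(1+o(1))\,\frac{\pi}{2\log_2\log_2k}\qquad(k\to\infty)
\]
when the linear terms are nonnegative combinations of rotations, as in~\eqref{eq:denoise}. For $k\leq3$, every angle below~$\pi/2$ works. When the linear terms are arbitrary matrices with numerical ranges in a sector, the threshold half-angle is $(1+o(1))\,\pi/(2\log_2k)$. Thus the sign condition has a matrix version in each dimension, but no angle is small enough for all dimensions. This is so even though, for~\eqref{eq:denoise} with all $b_i>0$ and $r<\pi/4$, there is only one stationary point within angle~$r$, and it is a global minimizer.

Both halves of the proof reduce to one question: how large can a matrix be if its eigenvalues are unimodular and its numerical range lies in a thin sector? The logarithm in the answer is that of triangular truncation, as in Kahan's inequality \cite{Kahan} and in the matrix Carleson embedding \cite{NPTV}. Our function-theoretic estimate is akin to the Markov inequality for the weight $e^{-|x|}$ \cite{NT}. For $k\leq3$ we use positive supersolutions, a classical device for harmonic maps into a hemisphere \cite{JK,SS}.

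Sect.~\ref{sec:def} contains the definitions, the main theorem and basic facts on stationary points. Sect.~\ref{sec:pos} gives explicit sufficient conditions for exactness, and applies them to minimization problems. Sect.~\ref{sec:neg} constructs the matching counterexamples. Sect.~\ref{sec:conc} lists what remains open.

\section{Conditional infimum with respect to the Gram mapping}\label{sec:def}

We set up the problem in \S\ref{ss:def} and state the main theorem in \S\ref{ss:main}. In \S\ref{ss:stat}, we relate exactness to the positivity of one matrix.

\subsection{Definitions}\label{ss:def}

For real matrices, $\ps{Y}{Z}=\tr(Y^\top Z)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For a square matrix, $\Re Y=(Y+Y^*)/2$ and $\Im Y=(Y-Y^*)/(2\ii)$.

\paragraph{The conditional infimum and its lower bounds.}
Throughout, $A$ is a real symmetric $d\times d$ matrix with
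\begin{equation}\label{eq:sign}
c_{ij}:=-A_{ij}\geq0\quad\text{for all } i\neq j ,
\end{equation}
and $c_{ii}:=0$. Given $B_1,\ldots,B_d\in\RR^{k\times k}$, we put
\begin{equation}\label{eq:h}
h(W)=\sum_{i,j}A_{ij}\ps{W_i}{W_j}-2\sum_i\ps{B_i}{W_i},
\qquad W\in(\RR^{k\times k})^d .
\end{equation}
The \emph{Gram mapping} sends $W$ to $(W_1W_1^\top,\ldots,W_dW_d^\top)$. The conditional infimum of~$h$ with respect to it is the function of $d$ symmetric matrices
\[
F(X)=\inf\{h(W)\mid W_iW_i^\top=X_i\text{ for all }i\}.
\]
Its Fenchel biconjugate is the Lagrangian bound
\begin{equation}\label{eq:bi}
F^{\star\star}(X)=\sup_{Y_i=Y_i^\top}\ \inf_W\Big(h(W)+\sum_i\ps{Y_i}{W_iW_i^\top-X_i}\Big).
\end{equation}

We extend $h$ to matrices $U_i\in\RR^{k\times q}$, $q\geq k$, by appending zero columns to the~$B_i$. Let $\sdp(X)$ be the infimum of $h(U)$ over all~$q$ and all~$U$ with $U_iU_i^\top=X_i$. This is the usual semidefinite relaxation, written in factored form. If the inner infimum in~\eqref{eq:bi} is finite, the quadratic part of the Lagrangian is positive semidefinite, so additional columns cannot decrease it. Hence
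\begin{equation}\label{eq:sandwich}
F^{\star\star}\leq\sdp\leq F .
\end{equation}
We write $x\bI=(x_1I,\ldots,x_dI)$ and $\bI=(I,\ldots,I)$.

\begin{definition}
The function~$h$ is \emph{tight} if $F^{\star\star}(x\bI)=F(x\bI)$ for all $x\in\RR_+^d$.
\end{definition}

\paragraph{Two matrix versions of nonnegativity.}
Let $0<r<\pi/2$. A real or complex square matrix~$Y$ is \emph{$r$-sectorial} if $v^*Yv\in\{te^{\ii\theta}\mid t\geq0,\ |\theta|\leq r\}$ for all complex vectors~$v$. Equivalently,
\begin{equation}\label{eq:sect}
Y=e^{\ii r}N_++e^{-\ii r}N_-\quad\text{with } N_\pm\succeq0 .
\end{equation}
Indeed, one takes $N_\pm=\pm\Im(e^{\pm\ii r}Y)/\sin2r$. Note that $N_++N_-=\Re Y/\cos r$.

The \emph{angle} of a unitary matrix~$Q$ is the largest absolute value of the principal arguments of its eigenvalues. It is also the largest Euclidean angle between a vector~$v$ and~$Qv$, so it is subadditive under products. We use three sets:
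\begin{itemize}
\item $\Ball_k(r)$, the matrices of $\OO(k)$ with angle at most~$r$, which are all rotations;
\item $\Cone_k(r)$, the convex cone generated by $\Ball_k(r)$;
\item $\Sect_k(r)$, the convex cone of real $r$-sectorial $k\times k$ matrices.
\end{itemize}
We have $\Cone_k(r)\subset\Sect_k(r)$, and both cones equal $\RR_+$ when $k=1$.

\subsection{The angular thresholds}\label{ss:main}

\begin{definition}
The threshold $r_k^{\Sect}$ is the supremum of the $r\in(0,\pi/2)$ such that $h$ is tight for every~$d$, every~$A$ satisfying~\eqref{eq:sign} and all $B_1,\ldots,B_d\in\Sect_k(r)$. The threshold $r_k^{\Cone}$ is defined in the same way with $\Cone_k(r)$.
\end{definition}

\begin{theorem}\label{th:main}
We have $0<r_k^{\Sect}\leq r_k^{\Cone}$ for all~$k$, and $r_k^{\Cone}=\pi/2$ for $k\leq3$. As $k\to\infty$,
\[
\frac{\pi}{2r_k^{\Sect}}=\log_2k+O(\log\log k),
\qquad
\frac{\pi}{2r_k^{\Cone}}=\log_2\log_2k+O(\log\log\log k).
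\]
These statements remain true if tightness is replaced by the equality $\sdp(\bI)=F(\bI)$. Those on $r_k^{\Cone}$ remain true if each $B_i$ must be a nonnegative multiple of a single element of $\Ball_k(r)$, as in~\eqref{eq:denoise}.
\end{theorem}

The substitution $W_i\mapsto\varepsilon_iW_iQ$, with $\varepsilon_i=\pm1$ and $Q\in\OO(k)$, preserves the Gram mapping. The assumptions may therefore be placed on $\varepsilon_i\varepsilon_jA_{ij}$ and $\varepsilon_iB_iQ$ instead. For $k=1$, this is the sign condition of~\cite{CDL21}.

\subsection{Properties of stationary points}\label{ss:stat}

A point $O\in\OO(k)^d$ is \emph{stationary} for the restriction of~$h$ to $\OO(k)^d$ exactly when the matrices
\begin{equation}\label{eq:Lambda}
\Lambda_i=\Big(\sum_jc_{ij}O_j+B_i\Big)O_i^\top
\end{equation}
are all symmetric. Its \emph{certificate} is then the symmetric block matrix~$M$ with $M_{ii}=\Lambda_i$ and $M_{ij}=-c_{ij}I$ for $i\neq j$. The following fact is standard; see for instance~\cite{Boumal}.

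\begin{lemma}\label{le:cert}
Let $O$ be stationary. If $M\succeq0$, then $F^{\star\star}(\bI)=F(\bI)=h(O)$. Otherwise, $\sdp(\bI)<h(O)$.
\end{lemma}

\begin{proof}
Stack the blocks vertically, so that \eqref{eq:Lambda} reads $MO=B$. With $Y_i=\Lambda_i-A_{ii}I$ and $\widehat O=(O,0)$, every~$U$ satisfies
\[
h(U)+\sum_i\ps{Y_i}{U_iU_i^\top-I}=h(O)+\ps{U-\widehat O}{M(U-\widehat O)} .
\]
If $M\succeq0$, this gives $F^{\star\star}(\bI)\geq h(O)\geq F(\bI)$. If $u^\top Mu<0$, take $U_i=(I+t^2u_iu_i^\top)^{-1/2}(O_i,tu_i)$. Then $U_iU_i^\top=I$ and $h(U)=h(O)+t^2u^\top Mu+o(t^2)$.
\end{proof}

We shall use a known property of normal matrices $Y,Z$, with spectral projections $\Pi_y,\Pi'_z$. For any function~$f$ on their spectra,
\begin{equation}\label{eq:lip}
\|f(Y)-f(Z)\|_F^2=\sum_{y,z}|f(y)-f(z)|^2\tr(\Pi_y\Pi'_z)\leq\operatorname{Lip}(f)^2\,\|Y-Z\|_F^2 .
\end{equation}

\begin{lemma}\label{le:fold}
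There is a mapping $\chi:\OO(k)\to\Ball_k(r)$ which fixes every point of $\Ball_k(r)$, does not increase Frobenius distances, and satisfies $\ps{B}{\chi(Q)}\geq\ps{B}{Q}$ for all $B\in\Sect_k(r)$. Hence, if all $B_i\in\Sect_k(r)$, some global minimizer of~$h$ on $\OO(k)^d$ lies in $\Ball_k(r)^d$.
\end{lemma}

\begin{proof}
For $|\theta|\leq\pi$, let $\chi(e^{\ii\theta})=\exp\big(\ii\operatorname{sign}(\theta)\min\{|\theta|,r,\pi-|\theta|\}\big)$. This function is $1$-Lipschitz, commutes with conjugation and fixes the arc $|\theta|\leq r$. Apply it to~$Q$ by functional calculus. The first two properties follow, the second by~\eqref{eq:lip}.

If $Q=\sum_zz\Pi_z$, then $\ps{B}{Q}=\sum_z\Re\big(\bar z\tr(B\Pi_z)\big)$. Each $\tr(B\Pi_z)$ is a nonnegative multiple of a point of the arc, and $\chi(z)$ is at least as close to that point as~$z$. This proves the third property. Applying $\chi$ to every block of a minimizer thus gives a minimizer.
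\end{proof}

\begin{proposition}\label{pr:unique}
Let $r<\pi/4$, and let $B_i\in\Sect_k(r)$ with $\Re B_i\succ0$ for all~$i$. Then $\Ball_k(r)^d$ contains exactly one stationary point, and this point minimizes~$h$ on $\OO(k)^d$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:fold}, only uniqueness needs proof. Let $O,O'$ be stationary points in $\Ball_k(r)^d$. The matrix $\Pi_i=(O_i+O_i')/2$ is invertible, and $\xi_i=\Pi_i^{-1}(O_i'-O_i)/2$ is skew-symmetric, being the Cayley transform of $O_i^\top O_i'$. As $O_i=\Pi_i(I-\xi_i)$ and $O_i'=\Pi_i(I+\xi_i)$, we get
\[
\tfrac12(\Lambda_i-\Lambda_i')=\sum_jc_{ij}\Pi_j(\xi_i-\xi_j)\Pi_i^\top+B_i\xi_i\Pi_i^\top .
\]
The left-hand side is symmetric. We take the scalar product with~$\xi_i$ and sum over~$i$:
\[
0=\sum_{i<j}c_{ij}\tr\big((\xi_i-\xi_j)^\top\Pi_j(\xi_i-\xi_j)\,\Pi_i^\top\big)+\sum_i\tr\big(\xi_i^\top B_i\xi_i\,\Pi_i^\top\big).
\]
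Each trace has the form $\tr(Y\Pi_i^\top)$ with $Y\in\Sect_k(r)$. Since $\Re(e^{\pm\ii r}\Pi_i^\top)\succeq(\cos2r)I$, formula~\eqref{eq:sect} gives $\tr(Y\Pi_i^\top)\geq(\cos2r/\cos r)\tr Y\geq0$. Therefore $\tr(\xi_i^\top B_i\xi_i)=0$, and $\xi_i=0$ for all~$i$.
\end{proof}

\section{Hidden convexity below the thresholds}\label{sec:pos}

In \S\ref{ss:suff} we prove that the certificate is positive semidefinite under explicit conditions. Consequences for minimization problems follow in \S\ref{ss:app}.

\subsection{Sufficient conditions for a positive certificate}\label{ss:suff}

We first bound the norm of a sectorial operator in terms of the growth of its complex powers. The bound depends only logarithmically on the constant~$\kappa$, so crude growth estimates will be enough.

\begin{lemma}\label{le:power}
Let $T$ be an invertible $r$-sectorial operator on a finite-dimensional complex Hilbert space, with $r\leq1/4$. Suppose that $\|T^\zeta\|\leq\kappa e^{5r|\zeta|}$ for all $\zeta\in\CC$, where $\kappa\geq3$ and $T^\zeta=\exp(\zeta\log T)$ with the principal logarithm. Then
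\[
\|T\|\leq\big(e^{12}r^{-1}\ln\kappa\big)^{2r/\pi}.
\]
\end{lemma}

\begin{proof}
$\bullet$ We recall the classical bound on imaginary powers (compare~\cite{Kato}). The operator $Y=e^{\ii r}T$ satisfies $\Im Y\succeq0$, hence $\Im(Y+\lambda)^{-1}\preceq0$ for $\lambda\geq0$. The formula
\[
\log Y=\int_0^\infty\big((1+\lambda)^{-1}-(Y+\lambda)^{-1}\big)\,d\lambda
\]
gives $\Im\log T\succeq-r$. Likewise $\Im\log T\preceq r$. Differentiating $\|T^{\ii s}v\|^2$, we obtain $\|T^{\ii s}\|\leq e^{r|s|}$ for real~$s$.

\noindent$\bullet$ Let $\varrho=r^{-1}\ln\kappa>1$, and consider the half-disc $\{\Re\zeta>0,\ |\zeta|<\varrho\}$. The subharmonic function $\ln\|T^\zeta\|$ is at most $r|\zeta|$ on the diameter, and at most $6r\varrho$ on the semicircle. We compare it with the bounded harmonic function
\[
\frac{2r}{\pi}\Re\Big(\zeta\log\frac{\varrho}{\zeta}\Big)+6r\varrho\cdot\frac4\pi\Re\arctan\frac{\zeta}{\varrho}.
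\]
Both terms are nonnegative. The first equals $r|\zeta|$ on the diameter, and the second equals $6r\varrho$ on the open semicircle. The maximum principle, in which the two corners may be ignored, gives $\ln\|T\|\leq(2r/\pi)(\ln\varrho+12)$ at $\zeta=1$.
\end{proof}

The condition that we need is
\begin{equation}\label{eq:cond}
r\leq\tfrac14\qquad\text{and}\qquad\big(e^{12}r^{-1}\ln\kappa\big)^{2r/\pi}\leq2\cos r .
\end{equation}

\begin{proposition}\label{pr:pos}
Assume~\eqref{eq:sign}, and let $O\in\Ball_k(r)^d$ be stationary. Then $M\succeq0$ in each of the following cases:
\begin{enumerate}
\item[(a)] all $B_i\in\Sect_k(r)$, and \eqref{eq:cond} holds with $\kappa=6\sqrt k\,(1+1/r)^{2k}$;
\item[(b)] all $B_i\in\Cone_k(r)$, and \eqref{eq:cond} holds with $\kappa=16\sqrt k/r$;
\item[(c)] all $B_i\in\Cone_k(r)$, with $k\leq3$ and $r<\pi/2$.
\end{enumerate}
\end{proposition}

We have not optimized the constants. As an illustration, case~(b) covers $r=1/20$ for all $k\leq10^{700}$.

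\begin{proof}
Adding $\epsilon O_i$ to each~$B_i$ preserves the assumptions and adds $\epsilon I$ to~$M$. We may therefore suppose that $\Re B_i\succ0$. All block matrices act on $(\CC^k)^d$. There are five steps.

\medskip\noindent$\bullet$ \emph{Step 1: a sectorial operator.}
Let $\bO=\diag(O_1,\ldots,O_d)$, and let $L$ be the Laplacian, given by $v^*Lv=\sum_{i<j}c_{ij}|v_i-v_j|^2$. Define~$K$ by
\begin{equation}\label{eq:K}
u^*Kv=\sum_{i<j}c_{ij}(u_i-u_j)^*(O_i+O_j)(v_i-v_j)+\sum_iu_i^*B_iv_i .
\end{equation}
This matrix is $r$-sectorial, with $\Re K\succ0$ and $\Re K\succeq(2\cos r)L$. Comparing blocks and using~\eqref{eq:Lambda}, we find
\begin{equation}\label{eq:key}
K=M\bO+\bO L=\bO G,\qquad\text{where } G=\bO^\top M\bO+L .
\end{equation}
By stationarity, $G$ is symmetric. It is positive definite, because $Gv=\lambda v$ implies $\Re(v^*Kv)=\lambda\Re(v^*\bO v)$, and both real parts are positive.

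Let $\|\cdot\|_G$ be the norm, and the operator norm, defined by the scalar product $u^*Gv$. Put $T=\bO^{-1}$. Since $GT=K^*$, the operator~$T$ is $r$-sectorial for this scalar product, and
\[
(2\cos r)L\preceq\Re K=\Re(GT)\preceq\|T\|_G\,G .
\]
Now $M\succeq0$ is equivalent to $L\preceq G$. Therefore
\begin{equation}\label{eq:goal}
\|T\|_G\leq2\cos r\implies M\succeq0 .
\end{equation}

Put $\|v\|_K^2=\Re(v^*Kv)$. By~\eqref{eq:sect}, $|u^*Kv|\leq\|u\|_K\|v\|_K/\cos r$. As $K^*=GT$ and $G=TK$, we have
\begin{equation}\label{eq:compare}
\|v\|_K^2\leq\|Tv\|_G\|v\|_G,
\qquad
\|v\|_G^2\leq\|T^{-1}v\|_K\|v\|_K/\cos r .
\end{equation}
Since $\Re(GT)\succeq0$, the operators $(T+I)^{-1}$, $T(T+I)^{-1}$ and $\Gamma=(T-I)(T+I)^{-1}$ are contractions for $\|\cdot\|_G$. Fix~$v$ and put $w=(T+I)^{-1}v$. The first inequality in~\eqref{eq:compare} gives
\begin{equation}\label{eq:basis}
\|\Gamma^nw\|_K\leq\|v\|_G\qquad\text{for all } n\geq0 .
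\end{equation}
In cases (a) and~(b), we are going to show that
\begin{equation}\label{eq:crude}
\|T^\zeta v\|_K\leq\tfrac12\kappa\,e^{5r|\zeta|}\,\|v\|_G\qquad\text{for all }\zeta\in\CC .
\end{equation}

\medskip\noindent$\bullet$ \emph{Step 2: proof of \eqref{eq:crude} in case~(a).}
We have $T^\zeta v=\psi(\Gamma)w$, with
\[
\psi(t)=\frac{2}{1-t}\exp(2\zeta\operatorname{artanh}t).
\]
On the disc $|t|\leq2r$, we have $|\psi|\leq4e^{5r|\zeta|}$, because $2r\leq1/2$.

By~\eqref{eq:K}, $\|\cdot\|_K^2=\sum_e|\cdot|_e^2$, where each seminorm $|\cdot|_e$ involves at most two blocks. Fix~$e$. The corresponding blocks of~$\Gamma$ are normal, and have at most $2k$ distinct eigenvalues $t_0,t_1,\ldots$, all of modulus at most~$r$. Let $p_e$ be the polynomial of least degree that interpolates~$\psi$ at these points.

Cauchy's formula on $|t|=2r$ bounds the divided difference $\psi[t_0,\ldots,t_n]$ by $8e^{5r|\zeta|}r^{-n}$. By Newton's formula, the sum of the moduli of the coefficients of~$p_e$ is at most
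\[
8e^{5r|\zeta|}\sum_{n<2k}(1+1/r)^n\leq\sigma:=2e^{5r|\zeta|}(1+1/r)^{2k}.
\]
Hence $|T^\zeta v|_e^2=|p_e(\Gamma)w|_e^2\leq\sigma^2\sum_{n<2k}|\Gamma^nw|_e^2$. We sum over~$e$ and use~\eqref{eq:basis}. This gives $\|T^\zeta v\|_K\leq\sqrt{2k}\,\sigma\|v\|_G$, which implies~\eqref{eq:crude}.

\medskip\noindent$\bullet$ \emph{Step 3: a Hardy inequality, and case~(c).}
Suppose that $B_i=\sum_lb_{il}R_{il}$, with $b_{il}\geq0$ and $R_{il}\in\Ball_k(r)$. Put $b_i=\sum_lb_{il}$ and $D(u)=u^*Lu+\sum_ib_i|u_i|^2$. Since $\Lambda_i$ equals its symmetric part, $u^*Mu=D(u)-\sum_iu_i^*V_iu_i$, where
\begin{align*}
V_i&=\Big(\sum_jc_{ij}+b_i\Big)I-\Lambda_i\\
&=\frac12\sum_jc_{ij}(O_i-O_j)(O_i-O_j)^\top+\frac12\sum_lb_{il}(O_i-R_{il})(O_i-R_{il})^\top\succeq0 .
\end{align*}
Let $a$ be a number smaller than the trace of every element of $\Ball_k(r)$. Put $\varphi_i=\tr O_i-a>0$, and let $\theta_i$ be the angle of~$O_i$. Taking the trace of $V_iO_i$ gives
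\[
\Delta_i:=\sum_jc_{ij}(\varphi_i-\varphi_j)+b_i\varphi_i
=\tr(V_iO_i)+\sum_lb_{il}(\tr R_{il}-a)\geq\cos\theta_i\,\tr V_i .
\]
Moreover, $D(u)-\sum_i\Delta_i|u_i|^2/\varphi_i=\sum_{i<j}c_{ij}\varphi_i\varphi_j|u_i/\varphi_i-u_j/\varphi_j|^2\geq0$. Thus
\begin{equation}\label{eq:hardy}
D(u)\geq\sum_i\frac{\cos\theta_i}{\varphi_i}\,(\tr V_i)\,|u_i|^2 .
\end{equation}

If $k=1$, then $V_i=0$ and $M\succeq0$. If $k\in\{2,3\}$, take $a=k-2$, so that $\varphi_i=2\cos\theta_i$. The difference of two rotations then has two equal singular values, and the third, if any, is zero. Hence $V_i\preceq\frac12(\tr V_i)I$, and \eqref{eq:hardy} gives $M\succeq0$. Case~(c) is proved.

\medskip\noindent$\bullet$ \emph{Step 4: proof of \eqref{eq:crude} in case~(b).}
With $a=0$, inequality~\eqref{eq:hardy} gives
\[
\sum_{i<j}c_{ij}\|O_i-O_j\|_F^2\,|w_i|^2\leq2\sum_i(\tr V_i)|w_i|^2\leq\frac{2k}{\cos r}D(w).
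\]
We have $T^\zeta v=f(T)w$, with $f(z)=z^\zeta(1+z)$. On the arc $\{e^{\ii\theta}\mid|\theta|\leq r\}$, both $|f|$ and $\operatorname{Lip}(f)$ are at most $2(1+2|\zeta|)e^{r|\zeta|}\leq\tau:=(2/r)e^{5r|\zeta|}$. By~\eqref{eq:lip},
\[
|f(O_i^\top)w_i-f(O_j^\top)w_j|^2\leq2\tau^2\big(|w_i-w_j|^2+\|O_i-O_j\|_F^2\,|w_i|^2\big).
\]
It follows that $D(T^\zeta v)\leq2\tau^2(1+2k/\cos r)D(w)$. Now $(\cos r)D\leq\|\cdot\|_K^2\leq2D$ and $\cos r>0.96$. With~\eqref{eq:basis}, we get $\|T^\zeta v\|_K^2\leq16k\tau^2\|v\|_G^2$, which is~\eqref{eq:crude}.

\medskip\noindent$\bullet$ \emph{Step 5: cases (a) and~(b).}
The second inequality in~\eqref{eq:compare}, together with \eqref{eq:crude} at $\zeta$ and $\zeta-1$, gives
\[
\|T^\zeta\|_G^2\leq\frac{e^{5r}}{4\cos r}\,\kappa^2e^{10r|\zeta|}\leq\kappa^2e^{10r|\zeta|}.
\]
Lemma~\ref{le:power} and~\eqref{eq:cond} yield $\|T\|_G\leq2\cos r$, and \eqref{eq:goal} applies.
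\end{proof}

\subsection{Applications to minimization problems}\label{ss:app}

The first corollary extends the hidden convexity of \cite[Proposition~9]{CDL21} to matrix variables.

\begin{corollary}\label{co:tight}
Assume~\eqref{eq:sign} and one of the cases (a), (b), (c) of Proposition~\ref{pr:pos}. Then $h$ is tight. In particular, $x\mapsto F(x\bI)$ is convex on $\RR_+^d$. For every convex set $C\subset\RR_+^d$, the minimization of $h(W)$ subject to $W_iW_i^\top=x_iI$ and $x\in C$ has the same value as the convex problem $\inf_{x\in C}\sdp(x\bI)$.
\end{corollary}

\begin{proof}
Lemma~\ref{le:fold} provides a stationary point in $\Ball_k(r)^d$. Proposition~\ref{pr:pos} and Lemma~\ref{le:cert} then give $F^{\star\star}(\bI)=F(\bI)$.

If all $x_i>0$, apply this to the data $\sqrt{x_ix_j}A_{ij}$ and $\sqrt{x_i}B_i$. They satisfy the same assumptions, and their conditional infimum is $X\mapsto F(x_1X_1,\ldots,x_dX_d)$. Hence $F^{\star\star}(x\bI)=F(x\bI)$. The equality extends to the boundary of $\RR_+^d$, because $x\mapsto F(x\bI)$ is continuous, and a closed proper convex function is continuous along every segment of its domain. The other assertions follow from~\eqref{eq:sandwich}.
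\end{proof}

The second corollary removes the need for a quadratic cost in~\eqref{eq:denoise}.

\begin{corollary}\label{co:lip}
Let $k$ and~$r$ be as in case (b) or~(c), and let $R_1,\ldots,R_d\in\Ball_k(r)$. For all $U_1,\ldots,U_d\in\RR^{k\times q}$ with $U_iU_i^\top=I$, there is $O\in\Ball_k(r)^d$ such that, for all $i$ and~$j$,
\[
\|O_i-O_j\|_F\leq\|U_i-U_j\|_F,\qquad\|O_i-R_i\|_F\leq\|U_i-(R_i,0)\|_F .
\]
Thus, allowing rectangular matrices does not change the infimum of any nondecreasing function of these distances, even under upper bounds on them.
\end{corollary}

\begin{proof}
Define
\begin{align*}
c_{ij}(O)&=\big(\|O_i-O_j\|_F^2-\|U_i-U_j\|_F^2\big)_+,\\
b_i(O)&=\big(\|O_i-R_i\|_F^2-\|U_i-(R_i,0)\|_F^2\big)_+ .
\end{align*}
The function $\Psi=\sum_{i<j}c_{ij}^2+\sum_ib_i^2$ is continuously differentiable. By Lemma~\ref{le:fold}, its minimum on $\OO(k)^d$ is attained at some $O\in\Ball_k(r)^d$. This point is stationary for~\eqref{eq:denoise} with the frozen weights $c_{ij}(O)$ and $b_i(O)$. By Proposition~\ref{pr:pos} and Lemma~\ref{le:cert}, the cost of~$O$ for these weights does not exceed that of~$U$. The difference of the two costs is $\Psi(O)$, so $\Psi(O)=0$.
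\end{proof}

\section{Relaxation gaps above the thresholds}\label{sec:neg}

In \S\ref{ss:graph}, we turn a matrix inequality into a problem with a gap. We solve that inequality in \S\ref{ss:toep}, and complete the proof of Theorem~\ref{th:main} in \S\ref{ss:end}.

\subsection{From a matrix inequality to a finite graph}\label{ss:graph}

The graph will be a discretization of the unitary group, and the stationary point will run over a conjugacy class.

\begin{lemma}\label{le:graph}
Let $\alpha,\delta>0$ with $r=\alpha+\delta<\pi/4$. In $\CC^{n\times n}$, let $Q$ be unitary with angle at most~$\alpha$, let $B$ be $r$-sectorial, and let $(\Omega_l)$ be a finite family of skew-Hermitian matrices. Put
\[
\Phi(Y)=\sum_l\Omega_l^*Y\Omega_l,\qquad H=Q^*\big(2\Phi(Q)+B\big)-\Phi(I).
\]
Suppose that some vector~$v$ satisfies
\begin{equation}\label{eq:neg}
\Re(v^*Hv)+\frac{\|\Im H\|}{\sin\delta}\,|v|^2<0 .
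\end{equation}
Then, for every $k\geq2n$, there are $d$, a matrix~$A$ satisfying~\eqref{eq:sign}, and $B_i\in\Sect_k(r)$ such that $\sdp(\bI)<F(\bI)$. If $B=0$, each $B_i$ can be taken to be a positive multiple of an element of $\Ball_k(r)$.
\end{lemma}

\begin{proof}
Normalize $|v|=1$, and choose $b$ with $\|\Im H\|/\sin\delta<b<-\Re(v^*Hv)$. Put $N=\Phi(I)$.

\medskip\noindent$\bullet$ \emph{The graph.}
Let $t>0$ be small, and let $\mu$ be the Haar measure on~$\mathrm U(n)$. Up to a null set, partition $\mathrm U(n)$ into Borel sets $E_1,\ldots,E_d$ of diameter at most~$t^3$ and of measures $\mu_i>0$. Pick $g_i\in E_i$, and define
\[
c_{ij}=t^{-2}\sum_{l}\sum_{\pm}\mu\big(E_ie^{\pm t\Omega_l}\cap E_j\big)\quad(i\neq j),
\qquad O_i=g_iQg_i^*,\qquad u_i=g_iQv .
\]
The weights are symmetric by invariance of~$\mu$. We take $A_{ij}=-c_{ij}$ and $A_{ii}=0$.

If $E_ie^{\pm t\Omega_l}$ meets~$E_j$, then $\|g_i^*g_j-e^{\pm t\Omega_l}\|\leq2t^3$. A Taylor expansion therefore gives, uniformly in~$i$ as $t\to0$,
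\begin{align}
\mu_i^{-1}g_i^*\sum_jc_{ij}(O_j-O_i)\,g_i&\to\sum_l[\Omega_l,[\Omega_l,Q]]=2\Phi(Q)-NQ-QN,\label{eq:lim1}\\
\mu_i^{-1}g_i^*\sum_jc_{ij}(u_j-u_i)&\to-NQv.\label{eq:lim2}
\end{align}

\noindent$\bullet$ \emph{The linear terms.}
Let
\[
Y_i=O_i^*\Big(\mu_i^{-1}\sum_jc_{ij}(O_j-O_i)+g_iBg_i^*\Big).
\]
By~\eqref{eq:lim1}, $g_i^*Y_ig_i\to H-Q^*NQ$. Hence $\|\Im Y_i\|\leq b\sin\delta$ for small~$t$, and we may define
\[
R_i=O_i\exp\big(-\ii\arcsin(\Im Y_i/b)\big),\qquad B_i=\mu_i\big(g_iBg_i^*+bR_i\big).
\]
The unitary matrix~$R_i$ has angle at most~$r$. Thus $B_i$ is $r$-sectorial and $\Re B_i\succ0$. By construction, $Y_i+bO_i^*R_i$ is Hermitian. Consequently, so is $\Lambda_i=(\sum_jc_{ij}O_j+B_i)O_i^*$.

\medskip\noindent$\bullet$ \emph{The certificate.}
Form~$M$ from these $\Lambda_i$ and~$c_{ij}$. Then
\[
(Mu)_i=\mu_iO_i(Y_i+bO_i^*R_i)\,g_iv-\sum_jc_{ij}(u_j-u_i).
\]
Since $u_i=O_ig_iv$, the limit~\eqref{eq:lim2} gives, uniformly in~$i$,
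\[
\mu_i^{-1}\Re\big(u_i^*(Mu)_i\big)\leq\Re\big(v^*(H-Q^*NQ)v\big)+b+v^*Q^*NQv+o(1).
\]
The right-hand side tends to $\Re(v^*Hv)+b<0$. So $u^*Mu<0$ for small~$t$.

\medskip\noindent$\bullet$ \emph{Real matrices.}
Identify $\CC^n$ with $\RR^{2n}$. Unitary and Hermitian matrices become orthogonal and symmetric. Angles and sectoriality are preserved, because the real form of~$Y$ is unitarily similar to $Y\oplus\overline Y$. If $k>2n$, add a diagonal block $I$ to~$O_i$ and a diagonal block $\mu_ibI$ to~$B_i$.

We obtain a stationary point $O\in\Ball_k(r)^d$ whose certificate is not positive semidefinite. Proposition~\ref{pr:unique} gives $h(O)=F(\bI)$, and Lemma~\ref{le:cert} gives $\sdp(\bI)<h(O)$.
\end{proof}

\subsection{A construction with triangular Toeplitz matrices}\label{ss:toep}

\begin{proposition}\label{pr:neg}
Let $p$ be a sufficiently large integer, $m=2^{p+1}$ and $r=\pi/(2p)+3/m$. There are data satisfying~\eqref{eq:sign} and $\sdp(\bI)<F(\bI)$,
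\begin{enumerate}
\item[(i)] for every $k\geq2m+4$, with all $B_i\in\Sect_k(r)$;
\item[(ii)] for every $k\geq m^{12m}$, with each $B_i$ a positive multiple of an element of $\Ball_k(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We check the assumptions of Lemma~\ref{le:graph} with $\delta=1/m$ and $\alpha=\pi/(2p)+2\delta$.

\medskip\noindent$\bullet$ \emph{A sectorial matrix with unimodular spectrum.}
Write $(1-z)^{-1/p}=\sum_{s\geq0}a_sz^s$, so that $a_0=1$ and $0\leq a_s\leq1$. Let $Z_0$ be the lower triangular $m\times m$ matrix with entries $a_{j-l}$, $j\geq l$. Each point of its numerical range is a weighted average of the values of $(1-z)^{-1/p}$ on the unit circle. These values have arguments in $[-\pi/(2p),\pi/(2p)]$ and, for large~$p$, real parts at least~$3/4$. For $y=(1,\ldots,1)^\top/\sqrt m$, we have
\[
y^*Z_0y=\frac1m\sum_{s<m}(m-s)a_s=\prod_{j=2}^m\Big(1+\frac1{pj}\Big)\geq\prod_{j=2}^m\Big(1+\frac1j\Big)^{1/p}=\Big(\frac{m+1}2\Big)^{1/p}\geq2 .
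\]
Here we used that the sum is the coefficient of $z^{m-1}$ in $(1-z)^{-2-1/p}$.

Let $\Theta=\diag(e^{\ii j/m^2})_{1\leq j\leq m}$ and $Z=Z_0-I+\Theta$. Since $\|\Theta-I\|\leq\delta$, the matrix~$Z$ is $\alpha$-sectorial, and $\Re(y^*Zy)\geq2-\delta$.

The eigenvalues of~$Z$ are at mutual distances at least $1/(2m^2)$. Hence $ZP=P\Theta$ for a lower triangular matrix~$P$ with unit diagonal, and this equation gives $|P_{jl}|\leq2m^2\sum_{s<j}|P_{sl}|$ for $j>l$. Each column of~$P$ thus has $\ell^1$-norm at most $(1+2m^2)^{m-1}$. So does each row of~$P^{-1}$, by the equation $P^{-1}Z=\Theta P^{-1}$. For large~$p$,
\begin{equation}\label{eq:P}
\|P\|_F^2\leq m^{5m},\qquad\|P^{-1}\|_F^2\leq m^{5m}.
\end{equation}

\noindent$\bullet$ \emph{The matrices $Q$ and $\Omega_l$.}
The matrix $\Theta^*P^*P=P^*Z^*P$ is $\alpha$-sectorial. By~\eqref{eq:sect}, we can write
\[
\Theta^*P^*P=e^{\ii\alpha}N_++e^{-\ii\alpha}N_-,\qquad N_\pm=\sum_s\xi_{\pm,s}\,\xi_{\pm,s}^* .
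\]
For an integer $\nu\geq1$, consider $\CC^n=\CC^m\oplus\CC^\nu\oplus\CC^\nu$. Let $(e_{+,j})$ and $(e_{-,j})$ be orthonormal bases of the last two summands. Put
\[
Q=\Theta^*\oplus e^{\ii\alpha}I\oplus e^{-\ii\alpha}I,
\qquad
\Omega_{\pm,s,j}=\nu^{-1/2}\big(e_{\pm,j}\,\xi_{\pm,s}^*-\xi_{\pm,s}\,e_{\pm,j}^*\big).
\]
A direct multiplication gives
\[
\Phi(Y\oplus\lambda_+I\oplus\lambda_-I)=(\lambda_+N_++\lambda_-N_-)\oplus\frac{\tr(N_+Y)}{\nu}I\oplus\frac{\tr(N_-Y)}{\nu}I .
\]
We take $B=0\oplus\beta_+I\oplus\beta_-I$, with scalars $\beta_\pm$ to be chosen. Then $H=H_0\oplus\eta_+I\oplus\eta_-I$, where
\[
H_0=P^*\Big(2I-\frac{\Re Z}{\cos\alpha}\Big)P,
\qquad
\Im\eta_\pm=\Im\Big(e^{\mp\ii\alpha}\Big(\frac{2\tr(N_\pm\Theta^*)}{\nu}+\beta_\pm\Big)\Big).
\]
The block $H_0$ is Hermitian. For $v=P^{-1}y\oplus0\oplus0$ and large~$p$,
\begin{equation}\label{eq:margin}
v^*Hv\leq2-\frac{2-\delta}{\cos\alpha}\leq\delta-\frac{\alpha^2}2\leq-\delta .
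\end{equation}

\noindent$\bullet$ \emph{Case (i).}
Take $\nu=1$. Each $\beta_\pm$ may have any modulus, and any argument within~$\delta$ of~$\pm\alpha$, while $B$ remains $r$-sectorial. We can therefore arrange that $\Im\eta_\pm=0$. Then \eqref{eq:neg} follows from~\eqref{eq:margin}, and $2n=2m+4$.

\medskip\noindent$\bullet$ \emph{Case (ii).}
Take $\beta_\pm=0$ and $\nu=m^{11m}$. As $\|Z\|\leq m$, the bounds~\eqref{eq:P} give $|v|^2\leq m^{5m}$ and
\[
\tr(N_++N_-)=\tr\big(P^*(\Re Z)P\big)/\cos\alpha\leq2m^{5m+1}.
\]
Hence $\|\Im H\|\,|v|^2/\sin\delta\leq8m^{10m+2}/\nu<\delta$. Again \eqref{eq:neg} holds, and $2n=2m+4\nu\leq m^{12m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:end}

For fixed~$k$, case~(a) of Proposition~\ref{pr:pos} applies to all small~$r$. So $r_k^{\Sect}>0$ by Corollary~\ref{co:tight}. The inclusion $\Cone_k(r)\subset\Sect_k(r)$ gives $r_k^{\Sect}\leq r_k^{\Cone}$, and case~(c) gives $r_k^{\Cone}=\pi/2$ for $k\leq3$.

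Let $(r_k,\ell)$ stand for either $(r_k^{\Sect},\log_2k)$ or $(r_k^{\Cone},\log_2\log_2k)$. Define~$r$ by $\pi/(2r)=\ell+2\log_2\ell$. With the constant~$\kappa$ of case (a) or~(b), respectively,
\[
\log_2\big(e^{12}r^{-1}\ln\kappa\big)=\ell+\log_2\ell+O(\log\log\ell),
\qquad
\frac\pi{2r}\log_2(2\cos r)=\ell+2\log_2\ell-o(1).
\]
So \eqref{eq:cond} holds for large~$k$, and Corollary~\ref{co:tight} gives $\pi/(2r_k)\leq\ell+2\log_2\ell$.

Conversely, let $p$ be the largest integer for which case (i) or~(ii) of Proposition~\ref{pr:neg}, respectively, applies to~$k$. Then $p\geq\ell-O(\log\ell)$ and $r_k\leq\pi/(2p)+3\cdot2^{-p-1}$. Hence $\pi/(2r_k)\geq p-o(1)\geq\ell-O(\log\ell)$.

The two variants in the theorem follow as well. Tightness implies $\sdp(\bI)=F(\bI)$, the counterexamples violate this equality, and those of case~(ii) use a single rotation for each~$B_i$. \qed

\section{Conclusion}\label{sec:conc}

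For scalar nonpositive couplings, the sign condition for hidden convexity extends to orthogonal matrices as an angle condition, uniformly in the graph and the weights. We have found the critical angle to first order for two natural cones of linear terms. Three questions are left open.

First, we do not know $r_k^{\Cone}$ exactly for any $k\geq4$, nor $r_k^{\Sect}$ for any $k\geq2$.

Second, our counterexamples show that the biconjugate bound and the semidefinite relaxation are inexact. They do not show that the restricted function $x\mapsto F(x\bI)$ is nonconvex, and it may remain convex for larger angles.

Third, our positive results do not cover rotations in the couplings, as they occur in general synchronization. The negative results do apply there. Adding one vertex, joined to each vertex~$i$ by the measurement~$R_i$, turns \eqref{eq:denoise} into a synchronization problem in which every cycle has at most two noisy edges. So the semidefinite relaxation over~$\OO(k)$ can fail although the noise angles sum to at most $(\pi+o(1))/\log_2\log_2k$ around every cycle. We do not know whether a bound of this order on all cycles guarantees exactness for all weights.

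\end{document}
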